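# Nearly Safest Semi-Supervised Learning, Graph by Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm for graph-based semi-supervised learning (G-SSL) is safer than another if it guarantees a given accuracy over a wider range of homophily parameters. Earlier work compared three algorithms in this way on a random graph model. We compare against all algorithms on an arbitrary fixed graph. Suppose that the graph has $n$ nodes and average degree $d$, the number of classes is fixed, and each label is revealed independently with probability $\epsilon\le 1/2$. We give a propagation algorithm that matches, up to any fixed loss in expected accuracy, every guarantee that survives a perturbation of size $O(1/\sqrt{\epsilon d})$ to the class proportions and class-to-class edge frequencies. The competitor may be designed for the graph and may use unlimited time. The perturbation is the price of efficiency. With unlimited time it can be dropped once $\epsilon n\gg\log^2 n$. If one-way functions exist, no polynomial-time algorithm can reduce it to $(\epsilon d)^{-1/2-\eta}$ on all graphs, for any $\eta>0$. On the hard graphs, where $\epsilon d$ is polynomial in $n$, the algorithm does essentially no better than a coin, while a competitor guarantees accuracy $1-o(1)$.

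## 1 INTRODUCTION

Propagation algorithms such as Label Propagation (LP) [Zhu et al., 2003] and Expander [Ravi and Diao, 2016] extend a few labels to a whole graph at little cost. On an unsuitable graph they can fail without warning. A user would like to know what accuracy can be guaranteed on the graph at hand, and which algorithm delivers it.

Sheshadri et al. [2021] made this question quantitative. In a latent graph model, they attach to an algorithm the set of intra-class and inter-class edge probabilities $(p,q)$ for which it guarantees a given accuracy. The algorithm with the larger set is *safer*. They use this order to compare discrete versions of LP, Expander and their own algorithm, CSX. Their definition raises a further question: does the order have a greatest element, and can that element be efficient? They also leave open the extension to other algorithms and to graphs that follow no model.

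Existing theory does not answer these questions. Sharp optimality results assume a generative model, such as a latent position model [Tang et al., 2013] or a block model [Baranwal et al., 2023, Wang and Wang, 2024]. Bounds for a fixed graph are usually stated in terms of the cut between the classes [Belkin et al., 2004, Johnson and Zhang, 2007]. In the online setting such bounds can be optimal up to a logarithmic factor [Cesa-Bianchi et al., 2013]. A bound of that precision cannot separate 70% accuracy from 90%, and cut bounds say little about heterophilous labels.

We define safety on each individual graph and prove three results, collected in Table 1. Throughout, labels are revealed independently at a rate $\epsilon\le 1/2$ and error is measured in expectation.

1. A single message-passing algorithm, *Maximum Uncertainty Propagation* (MUP), is as safe as every competitor on every graph, up to a small excess error and a *slack* in the homophily parameters (Theorems 1 and 2). For a fixed excess error and number of classes, the slack is $O(1/\sqrt{\epsilon d})$. It is small whenever the average node has many labelled neighbours.
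2. With unlimited time, the slack can be zero (Proposition 1).
3. If one-way functions exist, the exponent $1/2$ is optimal among polynomial-time algorithms (Theorem 3). This holds already for two balanced, slightly homophilous classes, on graphs with $\epsilon d$ polynomial in $n$.

| Algorithm | Graphs | Slack | Excess error |
|---|---|---|---|
| MUP | all | $40\sqrt{K/(\beta\epsilon d)}$ | $3\beta$ |
| Unlimited time | all | $0$ | $O\big((K^4\log^2 n/(\epsilon n))^{1/6}\big)$ |
| Any polynomial-time algorithm, if one-way functions exist | some, with $K=2$ | $(\epsilon d)^{-1/2-\eta}$ | at least $1/2-o(1)$ |

Table 1: Safety bounds for $K$ classes. The parameters $\beta\in(0,1)$ and $\eta>0$ are arbitrary.

We use the notion of safety from Sheshadri et al. [2021], but not their bounds. Their Theorem 1 cannot hold as stated. When the two latent distributions coincide, the graph carries no information about the labels, yet their condition for exact recovery is met at any constant label rate and large $n$.

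## 2 GRAPH-BASED SEMI-SUPERVISED LEARNING

This section fixes the setting and describes MUP.

**G-SSL setting.** Let $G$ be a simple graph on $[n]$ with at least one edge. It has adjacency matrix $A$, degrees $d_i$ and average degree $d$. A *labelling* is an $n\times K$ matrix whose rows are standard basis vectors. In a *soft labelling* the rows are probability vectors.

The true labelling $Y^*$ is arbitrary. Each node joins the labelled set $\mathcal L$ independently with probability $\epsilon\in(0,1/2]$. The matrix $Y'$ agrees with $Y^*$ on $\mathcal L$ and is zero elsewhere. A possibly randomized algorithm $\mathbf A$ maps $(G,\epsilon,Y')$ to a labelling. We write $\mathrm{err}(\mathbf A,Y^*)$ for the expected fraction of the $n$ nodes that it gets wrong. The norm $\|\cdot\|_1$ is entrywise.

**Neighbourhood counts.** Put
$$M=\frac Ad,\qquad H=\begin{pmatrix}M\\ \mathbf 1\mathbf 1^T/n\end{pmatrix},\qquad \|Z\|_G=\frac1n\|HZ\|_1 .$$
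The matrix $HY$ records the scaled class counts in every neighbourhood, together with the overall class proportions. Two labellings are close in the seminorm $\|\cdot\|_G$ when these records nearly agree.

**Votes.** Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M$, and fix $\tau\ge0$. Form $M_\tau$ by replacing each $\mu_i$ with $\mathrm{sign}(\mu_i)(|\mu_i|-\tau)_+$. Let $H_\tau$ be $H$ with $M_\tau$ in place of $M$. Our estimate of $HY^*$ and its noise level are
$$V=\frac1\epsilon H_\tau Y',\qquad \Delta^2=\tau^2+\frac{1+\sum_i(|\mu_i|-\tau)_+^2}{\epsilon n}.\tag{1}$$
The default is $\tau=0$, for which $V$ simply counts labelled neighbours. Since $\sum_i\mu_i^2=n/d\ge1$, this choice gives $\Delta^2\le 2/(\epsilon d)$.

**Optimization objective.** The *uncertainty* of a soft labelling is
$$U(Z)=\frac1n\sum_i\Big(1-\max_k Z_{ik}\Big).$$
Given a radius $r>0$, MUP ascends the concave function
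$$Q(Z)=U(Z)-\mathrm{pen}(Z),\qquad \mathrm{pen}(Z)=\Big(\frac{\|HZ-V\|_1}{nr}-1\Big)_+,$$
over the soft labellings that agree with $Y'$ on $\mathcal L$. Where LP looks for the smoothest explanation of the data, MUP looks for the most uncertain one.

**MUP.** Given $\beta\in(0,1)$, set $\Lambda=\sqrt K(1+1/r)$, $\gamma=\beta/(2\Lambda^2)$ and $T=\lceil8\Lambda^2/\beta^2\rceil$. Let $w_i=1+d_i/d$. Start from any feasible $Z^1$, and for $t=1,\dots,T$ do the following.

1. Let $\hat Y^t$ give each node $i$ a class that maximizes $Z^t_{ik}$.
2. Let $W^t=\mathrm{sign}(HZ^t-V)$ if $\mathrm{pen}(Z^t)>0$, and $W^t=0$ otherwise. Put $J^t=\hat Y^t+H^TW^t/r$.
3. For $i\notin\mathcal L$, let $Z^{t+1}_i$ be the Euclidean projection of $Z^t_i-(\gamma/w_i)J^t_i$ onto the simplex. Labelled rows stay fixed.

MUP outputs $\hat Y^t$ for a uniformly random $t$. It also reports the certificate $\hat q=\frac1T\sum_tQ(Z^t)$.

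**Scalability of MUP.** An iteration uses two aggregations over neighbours and $O(K)$ global sums. For fixed $K$, $r$ and $\beta$, the number of iterations is independent of the graph. With $\tau=0$ the running time is then linear in the number of nodes and edges. A positive $\tau$ adds one eigendecomposition.

## 3 PROFILES OF LABELLED GRAPHS

To discuss safety without a model, we need an analogue of $(p,q)$ for a fixed graph.

**Definition 1 (Profile).** *The profile of a soft labelling $Z$ is*
$$b(Z)=\Big(\tfrac1n\mathbf 1^TZ,\ \tfrac1nZ^TMZ\Big).$$

For a labelling, the profile lists the class proportions and the joint distribution of the classes at the two ends of a random edge. It determines edge homophily, as well as the adjusted homophily and label informativeness of Platonov et al. [2023].

**Lemma 1.** *Any two soft labellings satisfy $\|b(Z)-b(\tilde Z)\|_1\le2\|Z-\tilde Z\|_G$.*

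*Proof.* We have $Z^TMZ-\tilde Z^TM\tilde Z=Z^TM(Z-\tilde Z)+(Z-\tilde Z)^TM\tilde Z$. The rows of $Z$ and $\tilde Z$ are probability vectors, so each term has norm at most $\|M(Z-\tilde Z)\|_1$. The lower block of $H$ accounts for the class proportions. □

**Latent models.** In a *latent model*, the pairs $(x_i,Y^*_i)$ are i.i.d. Given these pairs, each edge $ij$ appears independently with probability $f(x_i,x_j)$, where $f$ is symmetric. The parameters of the model are
$$\rho=E f(x_1,x_2),\qquad b=\big(EY_1^*,\ E[f(x_1,x_2)Y_1^{*T}Y^*_2]/\rho\big).$$
For two equiprobable classes, $(\rho,b)$ carries the same information as $(p,q)$. This is the model of Sheshadri et al. [2021], with independent labels in place of exactly balanced ones.

## 4 GENERALIZATION BOUNDS

The achievable error near a labelling is governed by the linear program
$$R(Y^*,\delta)=\max\{U(Z):\ Z\text{ a soft labelling},\ \|Z-Y^*\|_G\le\delta\}.$$

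**Theorem 1.** *Let $\epsilon\le1/2$, $\beta\in(0,1)$ and $r\ge2\Delta\sqrt{K/\beta}$. The following hold for every graph $G$ and every labelling $Y^*$.*

*(a) $\mathrm{err}(\mathrm{MUP},Y^*)\le(1-\epsilon)R(Y^*,6r)+2\beta$.*

*(b) For every $\delta\ge0$ and every algorithm $\mathbf A$, some labelling $Y$ with $\|Y-Y^*\|_G\le\delta+r$ has $\mathrm{err}(\mathbf A,Y)\ge(1-\epsilon)R(Y^*,\delta)-\beta$.*

*(c) With probability at least $1-\beta$ over $\mathcal L$, the expected error of MUP given $\mathcal L$ is at most $\hat q+\beta$.*

*Proof.* We use that $\|X\|_1^2\le2nK\|X\|_F^2$ for every $2n\times K$ matrix $X$.

*Step 1: the votes are accurate.* The squared bias of $V$ is $\|(M-M_\tau)Y^*\|_F^2\le\tau^2n$. Nodes are revealed independently, so its total variance is at most $\|H_\tau\|_F^2/\epsilon$. Hence $E\|V-HY^*\|_F^2\le n\Delta^2$, and
$$E\big(\|V-HY^*\|_1/n\big)^2\le2K\Delta^2\le\beta r^2 .$$
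By Markov's inequality, the event $\mathcal E=\{\mathrm{pen}(Y^*)=0\}$ has probability at least $1-\beta$.

*Step 2: the certificate is valid.* Define
$$F_t(Z)=1-\langle\hat Y^t,Z\rangle/n-\mathrm{pen}(Z).$$
This function is concave, and $-J^t/n$ is a supergradient at $Z^t$. We have $F_t(Z^t)=Q(Z^t)$. On $\mathcal E$, the value $F_t(Y^*)$ is the fraction of mistakes of $\hat Y^t$.

Column $i$ of $H$ has absolute sum $w_i\ge1$, so $\|J^t_i\|_2\le w_i\Lambda$. Projection does not increase the distance to $Y_i^*$. Therefore
$$\langle J_i^t,Z_i^t-Y_i^*\rangle\le\frac{w_i}{2\gamma}\Big(\|Z_i^t-Y_i^*\|_2^2-\|Z_i^{t+1}-Y_i^*\|_2^2\Big)+\frac{\gamma w_i\Lambda^2}{2}.$$
For labelled nodes this is trivial. Now sum over $i$ and $t$. The simplex has squared diameter $2$ and $\sum_iw_i=2n$, so
$$\frac1T\sum_t\big(F_t(Y^*)-F_t(Z^t)\big)\le\frac2{\gamma T}+\gamma\Lambda^2\le\beta .$$
This proves (c).

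*Step 3: the certificate is small.* On $\mathcal E$, let $Z^{\mathcal L}$ be a feasible maximizer of $Q$. Off $\mathcal E$, put $Z^{\mathcal L}=Y^*$.

On $\mathcal E$ we have $Q(Z^{\mathcal L})\ge Q(Y^*)=0$. This forces $\mathrm{pen}(Z^{\mathcal L})\le1$, that is, $\|HZ^{\mathcal L}-V\|_1\le2nr$. Thus $\|Z^{\mathcal L}-Y^*\|_G\le3r$ in all cases.

Define a soft labelling by $\tilde Z_i=E[Z_i^{\mathcal L}\mid i\notin\mathcal L]$. Labelled rows of $Z^{\mathcal L}$ are correct, so
$$EZ^{\mathcal L}-Y^*=(1-\epsilon)(\tilde Z-Y^*).$$
Convexity of the seminorm gives $\|\tilde Z-Y^*\|_G\le3r/(1-\epsilon)\le6r$. Labelled rows have no uncertainty, so Jensen's inequality, applied row by row, gives
$$EU(Z^{\mathcal L})\le(1-\epsilon)U(\tilde Z)\le(1-\epsilon)R(Y^*,6r).$$
On $\mathcal E$ we have $\hat q\le U(Z^{\mathcal L})$. Together with Steps 1 and 2, this proves (a).

*Step 4: no algorithm does better.* Let $Z$ attain $R(Y^*,\delta)$. Draw the rows of a labelling $Y$ independently with $EY_i=Z_i$. An unrevealed row is independent of everything that $\mathbf A$ sees. Hence $E\,\mathrm{err}(\mathbf A,Y)\ge(1-\epsilon)U(Z)$.

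Since $\mu_i^2\le2\tau^2+2(|\mu_i|-\tau)_+^2$, we have
$$E\|H(Y-Z)\|_F^2\le\|H\|_F^2\le2n\Delta^2.$$
So $E\|Y-Z\|_G^2\le4K\Delta^2\le\beta r^2$, and $\|Y-Z\|_G\le r$ with probability at least $1-\beta$. The remaining outcomes contribute at most $\beta$ to the expected error. This proves (b). □

**Novelty.** Several ingredients are known. Estimating neighbourhood sums from a sample and then solving a convex program goes back to Arora et al. [1999]. Ghoshal et al. [2024] and Cohen-Addad et al. [2024] use this idea to approximate Max-Cut with advice, the former with an $\ell_1$ penalty close to ours. Predicting against the most uncertain feasible distribution is the principle of Grünwald and Dawid [2004], and Balsubramani and Freund [2015] solve a related game for ensembles of classifiers. Step 2 is online gradient descent [Zinkevich, 2003], scaled by degree. The new conclusion is that one algorithm meets the minimax error around every labelling of every graph, with no multiplicative loss.

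**Takeaways.**

- **A formula for the best guarantee.** Consider the least worst-case error over the labellings within $\|\cdot\|_G$-distance $\delta\ge r$ of $Y^*$. By (a) and (b), it lies between $(1-\epsilon)R(Y^*,\delta-r)-\beta$ and $(1-\epsilon)R(Y^*,\delta+6r)+2\beta$.

- **Easy graphs stay easy.** For $K=2$, write $Y^*$ as $y\in\{\pm1\}^n$ and $Z$ as $z\in[-1,1]^n$. Then $U(Z)\le\langle y,y-z\rangle/(2n)$. For any vector $x$, splitting $y=(y-Mx)+Mx$ gives
$$R(Y^*,\delta)\le\|y-Mx\|_1/n+\delta\|x\|_\infty/2 .$$
In a block model one takes $x=\frac{p+q}{p-q}y$, whatever the sign of $p-q$.

- **Few labels.** Take a latent model with $f=O(\rho)$ and $n\rho\ge\log n$, and let $F$ be its matrix of conditional edge probabilities. With high probability, $d\ge n\rho/2$ and $\|A-F\|_{\mathrm{op}}\le C\sqrt{n\rho}$ [Lei and Rinaldo, 2015, Theorem 5.2]. For $\tau=C\sqrt{n\rho}/d$, Weyl's inequality bounds the sum in (1) by $\|F\|_F^2/d^2=O(1)$. Hence $\Delta=O((n\rho)^{-1/2}+(\epsilon n)^{-1/2})$. This vanishes as soon as $\epsilon n\to\infty$, even if most nodes have no labelled neighbour.

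## 5 SAFETY ON A GIVEN GRAPH

**Parameter space.** Fix $G$ and $\epsilon$. The *safety region* of an algorithm at error level $\alpha$ is
$$\mathbf\Omega_G(\mathbf A,\alpha)=\{b:\ \mathrm{err}(\mathbf A,Y)\le\alpha\text{ for every labelling }Y\text{ with }b(Y)=b\}.$$

**Definition 2 (Safest algorithm).** *An algorithm $\mathbf A$ is $(\delta,\beta)$-safest on $G$ if, for every algorithm $\mathbf A'$ and every $\alpha$, the region $\mathbf\Omega_G(\mathbf A,\alpha+\beta)$ contains each point whose closed $\ell_1$-ball of radius $\delta$ lies in $\mathbf\Omega_G(\mathbf A',\alpha)$. Equivalently, every labelling $Y^*$ satisfies*
$$\mathrm{err}(\mathbf A,Y^*)\le\beta+\min_{\mathbf A'}\ \max_{Y:\ \|b(Y)-b(Y^*)\|_1\le\delta}\mathrm{err}(\mathbf A',Y).$$

We call $\delta$ the slack and $\beta$ the excess error. The competitor $\mathbf A'$ may depend on the graph and on the true profile, and its running time is unrestricted.

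**Theorem 2 (MUP is nearly safest).** *Under the conditions of Theorem 1, MUP is $(14r,3\beta)$-safest on every graph. In particular, with $\tau=0$ and $r=\sqrt{8K/(\beta\epsilon d)}$, its slack is at most $40\sqrt{K/(\beta\epsilon d)}$.*

*Proof.* Fix $Y^*$ and $\mathbf A'$. Apply Theorem 1(a), and Theorem 1(b) with $\delta=6r$. We obtain a labelling $Y$ with $\|Y-Y^*\|_G\le7r$ and $\mathrm{err}(\mathrm{MUP},Y^*)\le\mathrm{err}(\mathbf A',Y)+3\beta$. By Lemma 1, the two profiles differ by at most $14r$. □

The same bound yields a comparison across latent models, with no condition on the kernel.

**Corollary 1.** *For all $K$ and $\beta$ there is a $C$ with the following property. Let $\delta=C/\sqrt{\epsilon n\rho}\le1$. Suppose some algorithm has expected error at most $\alpha$ on every $n$-node latent model whose parameters $(\rho',b')$ satisfy $|\rho'/\rho-1|\le\delta$ and $\|b'-b\|_1\le\delta$. Then MUP, with $\tau=0$ and $r$ as in Theorem 2, has expected error at most $\alpha+3\beta$ on every $n$-node latent model with parameters $(\rho,b)$.*

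*Proof.* Sample $(G,Y^*)$. Each entry of $Y^{*T}AY^*$ has variance $O(n^3\rho)$, because only terms sharing a node are correlated. Each class size has variance at most $n$. By Chebyshev's inequality, with probability at least $1-\beta$, both $|d/(n\rho)-1|$ and $\|b(Y^*)-b\|_1$ are $O_{K,\beta}(1/\sqrt{n\rho})$.

Fix such an outcome and let $Z$ attain $R(Y^*,6r)$. Define a new latent model in which $x$ is uniform on $[n]$, its label is drawn from $Z_x$, and $f(x,x')=A_{xx'}$. Its parameters are exactly $(d/n,b(Z))$. By Lemma 1 they lie in the assumed range when $C$ is large.

In the new model, even an algorithm that sees the latent positions has error at least $(1-\epsilon)U(Z)$. Hence $(1-\epsilon)R(Y^*,6r)\le\alpha$. Apply Theorem 1(a), and add $\beta$ for the discarded outcomes. □

Next we show that the slack is not a statistical necessity.

**Proposition 1.** *With unlimited time, one algorithm is $\big(0,\,O((K^4\log^2n/(\epsilon n))^{1/6})\big)$-safest on every graph.*

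*Proof.* Put $\ell=K^2\log n$. Labellings have $e^{O(\ell)}$ distinct profiles. We may assume $\epsilon n\ge\ell^2$, since otherwise the claim is trivial. For each profile, take an algorithm that is minimax at rate $\epsilon$ over the labellings with that profile. We may assume that it keeps the revealed labels.

Hold out each revealed label independently with probability $\theta$, and run all these algorithms on the remaining labels. Return the output with the fewest mistakes on the held-out labels.

By Pinsker's inequality, lowering the rate to $(1-\theta)\epsilon$ changes the law of $\mathcal L$ by at most $\theta\sqrt{\epsilon n}$ in total variation. Given the training set, the other nodes are held out independently with a common probability of at least $\theta\epsilon$. By Bernstein's inequality and a union bound, the selection adds $O(\sqrt{\ell/(\theta\epsilon n)})$ to the expected error. Take $\theta=\ell^{1/3}(\epsilon n)^{-2/3}$. □

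**Discussion.** Every tuning of LP, Expander or CSX is a competitor in Theorem 2, and so is every future algorithm with the same input. None of them can have a safety region that exceeds that of MUP by more than the stated slack and excess error. It remains to ask whether an efficient algorithm can have a much smaller slack.

## 6 THE COMPUTATIONAL LIMIT OF SAFETY

**Theorem 3.** *Assume that one-way functions exist. Fix $\eta>0$ and a randomized polynomial-time algorithm $\mathbf A$. There is a sequence of instances $(G,\epsilon,Y^*)$, with $n\to\infty$ and $\epsilon d=n^{\Omega(1)}$, with the following properties.*

1. *$Y^*$ has two classes of equal size, and more than half of the edges lie within a class.*
2. *Some algorithm has error $o(1)$ uniformly over all labellings $Y$ with $\|b(Y)-b(Y^*)\|_1\le(\epsilon d)^{-1/2-\eta}$.*
3. *$\mathrm{err}(\mathbf A,Y^*)\ge1/2-o(1)$.*

*In particular, for any fixed $\beta<1/2$, the algorithm $\mathbf A$ is not $((\epsilon d)^{-1/2-\eta},\beta)$-safest on all graphs.*

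We use the assumption through the theorem of Håstad et al. [1999]. It supplies a polynomial-time map $\mathrm{Gen}:\{\pm1\}^\lambda\to\{\pm1\}^{\lambda^3}$ whose output on a uniform seed cannot be distinguished from uniform bits with non-negligible advantage in randomized polynomial time.

Deriving hardness of learning from pseudorandomness is classical [Goldreich et al., 1986]. The difficulty here is quantitative. The profile, known only to a precision of nearly $1/\sqrt{\epsilon d}$, must force the labels to be outputs of the generator. We achieve this by spreading the constraints of many small circuits over all the edges, using a random embedding of $\ell_2$ into $\ell_1$ in the spirit of Figiel et al. [1977]. All asymptotics below are in $\lambda$.

### 6.1 FROM CIRCUITS TO A BILINEAR FORM

**One circuit.** Compute Gen by a circuit of AND and NOT gates with distinct output wires. For bits $x,x',x''\in\{0,1\}$, the standard penalties
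$$xx'-2(x+x')x''+3x''\qquad\text{and}\qquad(x+x''-1)^2$$
vanish when $x''=xx'$ and $x''=1-x$, respectively. Otherwise they are at least $1$.

Introduce a sign $z_0$ and a sign $z_p$ for each wire $p$, and let that wire carry the bit $(1+z_0z_p)/2$. On sign vectors, $-4$ times the total penalty equals a constant plus a sum of monomials $\pm z_pz_q$, with repetitions allowed. Also $\pm z_pz_q=2\big((z_p\pm z_q)/2\big)^2-1$. We therefore obtain linear forms $v_e=(z_p\pm z_q)/2$ and an integer $s\ge1$ such that
$$\sum_ev_e(z)^2=s-2\cdot(\text{total penalty}).$$
Call a sign vector *valid* if its penalty is zero. Its output coordinates then form one of at most $2^{\lambda+1}$ *codewords* $\pm\mathrm{Gen}(\text{seed})$. Pad with unused variables and zero forms until there are exactly $k$ of each, where $k\ge\lambda^3$ is a fixed power of $\lambda$. Note that $s\le k$.

**Many circuits.** Take $B=k^{\lceil20+18/\eta\rceil}$ disjoint copies, and put
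$$N=Bk,\qquad m=16k^4N,\qquad D=\sqrt N/k^2,\qquad\Phi^*=\sqrt{2Bs/\pi}.$$
For $z\in\{\pm1\}^N$, let $v(z)\in\{0,\pm1\}^N$ list all the forms, and let $\mathrm{inv}(z)$ count the invalid copies. Then $\|v(z)\|_2^2\le Bs-\mathrm{inv}(z)$, with equality when all copies are valid.

**Lemma 2.** *With probability $1-o(1)$, a uniformly random $S\in\{\pm1\}^{m\times N}$ satisfies*
$$\Big|\ \|Sv\|_1/m-\sqrt{2/\pi}\,\|v\|_2\ \Big|\le D\quad\text{for all }v\in\{0,\pm1\}^N.$$

*Proof.* By Stirling's formula, a sum of $j$ random signs has expected absolute value $\sqrt{2j/\pi}+O(1)$. The error term is below $D/2$ because $D\to\infty$. Changing one entry of $S$ changes $\|Sv\|_1/m$ by at most $2/m$. By McDiarmid's inequality, a deviation of $D/2$ from the mean has probability at most $2e^{-D^2m/(8N)}=2e^{-2N}$. Take a union bound over the $3^N$ vectors. □

Add $m$ *test variables* $t$, and define the bilinear form $\Phi(z,t)=\langle t,Sv(z)\rangle/m$. Suppose that $S$ is as in Lemma 2. Since $\sqrt{Bs-j}\le\sqrt{Bs}-j/(2\sqrt N)$, every $z\in\{\pm1\}^N$ and $t\in[-1,1]^m$ satisfy
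$$\Phi(z,t)\le\Phi^*+D-\frac{\mathrm{inv}(z)}{3\sqrt N}.\tag{2}$$

**The planted assignment.** Let $z^*$ be the correct computation, with $z_0=1$, on an independent uniform seed in each copy. We add noise to the tests so that they do not betray the seeds. Put $\kappa=D/k$, and draw the signs $t_l^*$ independently with
$$P(t^*_l=1)=\big(1+\exp(-(Sv(z^*))_l/\kappa)\big)^{-1}.$$
Write $x=(Sv(z^*))_l$. The nonnegative loss $|x|-t_l^*x$ has mean $2|x|/(1+e^{|x|/\kappa})\le\kappa$. By Markov's inequality and Lemma 2, with probability $1-o(1)$,
$$\Phi(z^*,t^*)\ge\Phi^*-2D.\tag{3}$$

### 6.2 THE GRAPH

Write $\xi=(z,t)$ and $m\Phi(\xi)=\xi^T\Gamma\xi$. Here $\Gamma$ is symmetric and $|\Gamma_{pq}|\le k$. Set
$$a=k^{12},\qquad\nu=k^{48},\qquad\epsilon=1/(\lambda a\nu).$$
Let $a_p=a$ if the variable $p$ is an output wire, and $a_p=1$ otherwise. For each of the $N+m$ variables, create two *clouds* $(p,+)$ and $(p,-)$, each of $a_p\nu$ nodes. Then $n\le4a\nu m$, and the output clouds hold a $1-o(1)$ fraction of the nodes.

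Join distinct nodes in clouds $(p,\sigma)$ and $(q,\sigma')$ independently with probability
$$\frac{1+\sigma\sigma'\Gamma_{pq}/k}{2a_pa_q}.$$
Let $\bar A$ be the $n\times n$ matrix of these probabilities, diagonal included. We write labellings as sign vectors. The true labelling $y^*$ gives cloud $(p,\sigma)$ the label $\sigma\xi_p^*$, where $\xi^*=(z^*,t^*)$. It is exactly balanced.

For any labelling $y$, let $y_{p,\pm}$ be its averages on the two clouds of $p$. Define
$$\xi_p(y)=\frac{y_{p,+}-y_{p,-}}2,\qquad\psi(y)=\sum_p\frac{y_{p,+}+y_{p,-}}2 .$$
In particular, $\xi(y^*)=\xi^*$ and $\psi(y^*)=0$. Summing over pairs of clouds gives
$$y^T\bar Ay=2\nu^2\Big(\psi(y)^2+\frac mk\Phi(\xi(y))\Big),\qquad\mathbf 1^T\bar Ay=2\nu^2(N+m)\psi(y).\tag{4}$$

Put $u=2\nu^2mD/k=\nu^2m^{3/2}/(2k^5)$, and note that $n^{3/2}\le16u/k$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
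$$|x^T(A-\bar A)y|\le3n^{3/2}\le u\quad\text{for all }x,y\in\{\pm1\}^n.\tag{5}$$

Call the outcome *good* if (3), (5) and the conclusion of Lemma 2 hold. For a good outcome,
$$y^{*T}Ay^*\ge2\nu^2(m/k)(\Phi^*-3D)>0,$$
which gives part 1 of the theorem.

A good outcome also has $\nu^2m^2\le nd\le9\nu^2m^2$, by (4) and (5) applied to $\mathbf 1$. It follows that $\epsilon d\ge m/(4k^{25})\ge k^{18/\eta}$. In particular $\epsilon d=n^{\Omega(1)}$, and for large $\lambda$,
$$\frac u{nd}\ge\frac1{18k^5\sqrt m}\ge\frac1{k^{18}\sqrt{\epsilon d}}\ge(\epsilon d)^{-1/2-\eta}.\tag{6}$$

### 6.3 THE PROFILE MAKES THE LABELS LEARNABLE

Fix a good outcome, and let $y$ be any labelling as in part 2. By (6), each of $y^TAy$ and $\mathbf 1^TAy$ is within $u$ of its value at $y^*$. By (5), the same quantities for $\bar A$ are within $3u$ of their values at $y^*$.

The second identity in (4) now gives $|\psi(y)|\le3D/k$, and hence $\psi(y)^2\le mD/k$. The first identity and (3) then give
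$$\Phi(\xi(y))\ge\Phi(\xi^*)-4D\ge\Phi^*-6D.$$

Round the circuit coordinates of $\xi(y)$ independently to signs $\tilde z$ with the same means. Since $\Phi$ is linear in $z$, inequality (2) yields
$$E\,\mathrm{inv}(\tilde z)\le21D\sqrt N=21B/k .$$
So all but a $42/k$ fraction of the copies are valid with probability at least $1/2$.

In each such copy, the rounded outputs equal some fixed codeword $c$ with probability at least $2^{-\lambda-2}$. This probability is $\prod_p(1-e_p)$, where $e_p=(1-c_p\xi_p(y))/2$ and $p$ ranges over the outputs of the copy. Hence $\sum_pe_p\le\lambda+2$.

Identify $c$ with the labelling that gives cloud $(p,\sigma)$ the label $\sigma c_p$. Then $e_p$ is exactly the fraction of the two clouds of $p$ on which $y$ differs from $c$. Thus $y$ is within relative distance $O(\lambda^{-2})$ of $c$ on the output nodes of the copy.

The competitor picks, in each copy, the codeword that disagrees least with the revealed labels. A copy has $2\lambda^2$ revealed output nodes in expectation. The codeword $c$ has $O(1)$ expected disagreements, so it has fewer than $\lambda^{3/2}$ with probability $1-o(1)$. By Chernoff's bound, a codeword at relative distance at least $\lambda^{-1/2}$ from $y$ has at most $\lambda^{3/2}$ disagreements with probability at most $e^{-\lambda^{3/2}/4}$.

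By a union bound over the $2^{\lambda+1}$ codewords, the chosen one is within distance $\lambda^{-1/2}$ of $y$ with probability $1-o(1)$. The other copies and the non-output clouds hold $o(n)$ nodes. All these estimates are uniform in $y$, which proves part 2.

### 6.4 EFFICIENT ALGORITHMS FAIL

Sample the whole construction and the set $\mathcal L$. Choose a uniformly random output node $i$, and suppose that it belongs to variable $p$ of copy $j$. We compare the probability that $\mathbf A$ labels $i$ correctly in three experiments.

- Experiment 0 uses the true labelling.
- Experiment 1 relabels the output clouds of copy $j$ by Gen of a fresh seed, and changes nothing else.
- Experiment 2 relabels them by a uniformly random string in $\{\pm1\}^{\lambda^3}$.

To compare Experiments 0 and 1, couple them so that they share $S$, $G$, $\mathcal L$, $i$, the seeds of the other copies, and the output labels of copy $j$. With probability at least $1-2k\epsilon\nu=1-o(1)$, no non-output cloud of copy $j$ has a revealed node. The inputs to $\mathbf A$ then differ only in the revealed tests.

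Given $S$ and all the seeds, the tests are independent. Changing one copy changes the log-odds of a test by at most $2k/\kappa$. Two bits whose log-odds differ by $h$ have KL divergence at most $h^2/8$. The expected number of tests with a revealed node is at most $2m\epsilon\nu$. So the expected total divergence is at most
$$2m\epsilon\nu\cdot\frac{k^2}{2\kappa^2}=\frac{16k^{12}}{\lambda a}=\frac{16}\lambda .$$
By Pinsker's inequality, the two success probabilities differ by $o(1)$.

Given the string that labels the outputs of copy $j$, Experiments 1 and 2 can be simulated with negligible error in time polynomial in $\lambda$. Their success probabilities therefore differ by $o(1)$, by the security of Gen.

In Experiment 2, the clouds of $p$ contain a revealed node with probability at most $2a\nu\epsilon=2/\lambda$. Otherwise the label of $i$ is uniform and independent of the input. The success probability is thus at most $1/2+2/\lambda$.

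Output nodes make up a $1-o(1)$ fraction of the graph. Hence the average of $\mathrm{err}(\mathbf A,Y^*)$ over the construction is at least $1/2-o(1)$. The outcome is good with probability $1-o(1)$, so some good outcome satisfies part 3. This completes the proof of Theorem 3. □

## 7 CONCLUSION

On every graph, the safety order has a greatest element up to a vanishing excess error, provided that $K$ is fixed and $\epsilon n\gg\log^2n$. A propagation algorithm comes within slack $O(1/\sqrt{\epsilon d})$ of it, for any fixed excess error, and certifies its own accuracy. If one-way functions exist, no polynomial-time algorithm improves the exponent.

Two questions remain. Our lower bound uses graphs with $\epsilon d$ polynomial in $n$, and we do not know whether the slack is optimal up to a constant factor at bounded degree. Our upper bound is uninformative when $\Delta$ is large, and it would be useful to know which families of such graphs still admit an efficient, nearly safest algorithm.
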